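# Learning All Languages from Rare or Late Negative Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain and Kinber proved that a single behaviourally correct learner identifies every recursively enumerable language, up to one error, from positive data and negative counterexamples to its conjectures. Their learner is corrected in almost every round, and at once. We ask how seldom, and how late, the corrections may come. Let $B$ be the busy beaver function. With a prompt teacher, the optimal number of corrections in the first $t$ rounds is, up to an additive constant, the number of iterations of $B$ needed to reach $t$. Randomization does not improve this. A learner allowed $h(t)$ corrections, for recursive $h$, can tolerate answers arriving as late as round $B(\log_2 h(t)\pm O(1))$, and no later. In particular, the theorem of Jain and Kinber survives delays beyond every recursive bound, and fails at $B(\log_2 t+O(1))$. For intermediate delays the cost is governed by Chaitin's $\Omega$. If one waiting period shrinks the approximation error of $\Omega$ by a factor $R$, then $R/\mathrm e+O(1)$ corrections per period are necessary and sufficient.

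## 1 Introduction

In Gold's model [Gol67], a learner reads an enumeration of a language and has to settle on a grammar for it. Behaviourally correct learning [CL82, CS83] asks only that almost all conjectures be right, possibly up to a few errors. Under neither criterion does positive data suffice to learn all recursively enumerable (r.e.) languages.

Jain and Kinber [JK08] added a teacher who returns a negative counterexample whenever a conjecture generates something outside the target. Two of their results are our starting point. First, a behaviourally correct learner that is allowed one error can then learn all r.e. languages [JK08, Theorem 52]. It does so by deliberately adding a wrong element to its conjectures and watching the teacher's reaction. Second, a learner that must converge syntactically loses nothing if the counterexamples are delayed arbitrarily [JK08, Theorem 43].

The universal learner makes heavy demands on its teacher. Unless the target contains every number, it is corrected in almost every round, and it reads each silence as an answer. Some of this is unavoidable, since without errors there is no universal learner [JK08, Theorem 45]. This suggests the question of the present paper: *how seldom, and how late, can a learner be corrected and still learn everything?*

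The closest earlier work [JK06, JK07] studies learning with a finite number of queries or counterexamples, and obtains hierarchies according to that number. For the related task of language generation, finite mistake bounds are given in [KPR26], and infinitely many mistakes are considered in [SBC26]. A universal learner needs infinitely many corrections, so what matters here is their rate. To our knowledge, neither this rate nor the effect of delays on universal learning has been determined before.

Sections 2 and 3 contain the notation and the model. They also reduce the construction of universal learners to a game about the halting problem.

Section 4 treats prompt teachers. Let $\beta(t)$ be the number of times the busy beaver function $B$ must be iterated to reach $t$. There is a universal learner whose conjecture is exactly right in all but $\beta(t)+O(1)$ of the first $t$ rounds (Theorem 7). Every universal learner is corrected $\beta(t)-O(1)$ times on some recursive language. This holds even for learners that toss coins and are allowed any finite number of errors (Theorem 9).

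Section 5 proves our main tool for delays: a successful learner must be able to forecast the teacher's deadlines (Theorem 12). Section 6 uses it to find the longest tolerable delay for each recursive budget of corrections. The answer is exact up to an additive constant in the argument of $B$, and this constant depends on neither the learner nor the budget (Theorem 13).

Section 7 considers delays between these extremes. Here we obtain the order of growth of the number of corrections, with explicit bounds on the leading constant (Theorems 17 and 18). The two bounds agree asymptotically for long delays, but the exact constant remains open.

## 2 Notation and Preliminaries

We follow the notation of [JK08]. The set of natural numbers is $N$, the halting problem is $K$, and $\langle\cdot,\cdot\rangle$ is a recursive pairing bijection, increasing in both arguments. Grammar $e$ generates the r.e. language $W_e$. The part enumerated within $s$ steps is $W_{e,s}\subseteq\{0,\dots,s-1\}$. Two languages are *$a$-variants* if they differ in at most $a$ elements.

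A *text* for $L$ is a sequence $T(0),T(1),\dots$ of numbers and pause symbols $\#$ in which exactly the members of $L$ occur. The *canonical text* has $T(x)=x$ for $x\in L$, and $T(x)=\#$ otherwise. If $W_e\not\subseteq L$, the *first counterexample* to $e$ is $\min(W_{e,s}-L)$ for the least $s$ that makes this set nonempty.

Background on program size and randomness can be found in [DH10]. Fix an optimal partial recursive function $U$ from binary strings to $N$. Thus, for each partial recursive $\theta$ there is a $c$ such that every value $\theta(p)$ equals $U(p')$ for some $p'$ with $|p'|\le|p|+c$. We use the program-size version of Radó's busy beaver function [Rad62].

**Definition 1** (a) $B(k)=\max(\{k+1\}\cup\{U(p): |p|\le k,\ U(p)\text{ defined}\})$.

(b) $b_0=0$, $b_{m+1}=B(b_m)$, and $\beta(t)=\mathrm{card}\{m: b_m<t\}$.

Let $\mathrm{halt}(k)<2^{k+1}$ be the number of strings of length at most $k$ in the domain of $U$. The following facts are standard. The counting device in (B2) goes back to Bārzdiņš [Bar68].

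**(B1)** For each partial recursive $\theta$ there is a $c$ such that $\theta(p)\le B(|p|+c)$ whenever $\theta(p)$ is defined. In particular, $B$ eventually exceeds every recursive function.

**(B2)** $B(k)$ can be computed from $k$ and $\mathrm{halt}(k)$, so $B$ is $K$-recursive. Conversely, any infinite list of distinct pairs $(k,B(k))$ decides $K$, since (B1) bounds halting times.

Recursive overheads do not accumulate when $B$ is iterated.

**Proposition 2** *Suppose $g$ is recursive, $t_0<t_1<\cdots$, and $t_{m+1}\le B(g(t_m))$ for almost all $m$. Then $\mathrm{card}\{m:t_m<t\}\ge\beta(t)-O(1)$.*

PROOF. We may assume that $g$ is nondecreasing and $g(x)\ge x$. Applying (B1) to $p\mapsto 2g(U(p))$ gives an $a$ such that $2g(B(y))\le B(y+a)$ for all large $y$. Put $y_m=g(t_m)+a$. For large $m$,
$$y_{m+1}\le g(B(g(t_m)))+a\le 2g(B(g(t_m)))\le B(y_m).$$
By induction there is a $c$ with $t_m\le y_m\le b_{m+c}$ for all $m$. ∎

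It follows that changing $U$ changes $\beta$ by at most an additive constant.

For Section 7, fix a halting probability $\Omega$ of a universal prefix-free machine [Cha75], and a recursive, strictly increasing sequence of nonnegative rationals $\Omega_t\to\Omega$. Put
$$\gamma(t)=\Omega-\Omega_t,\qquad \ell(t)=\ln(1/\gamma(t)).$$
The number $\Omega$ is Turing equivalent to $K$ and is Martin-Löf random. By Solovay's criterion, it therefore lies in only finitely many members of any effectively enumerated list of rational intervals of finite total length.

We also use a theorem of Barmpalias and Lewis-Pye [BL17, Theorem 1.7]: *if $\alpha_t$ and $\alpha'_t$ are recursive increasing rational approximations to Martin-Löf random reals $\alpha$ and $\alpha'$, then $(\alpha-\alpha_t)/(\alpha'-\alpha'_t)$ has a finite positive limit, which does not depend on the approximations.* In particular,
$$\gamma(t+1)/\gamma(t)\to1. \tag{1}$$

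## 3 Learning with Late Counterexamples

We attach a deadline to each conjecture. The learner is not told when a deadline passes.

**Definition 3** A *delay* is a nondecreasing function $d:N\to N$ with $d(t)\ge t$. It need not be recursive.

(a) A *learner* is a total algorithm. In round $t$ it outputs a conjecture $e_t$, based on $T(0),\dots,T(t-1)$ and on the history of reports received so far.

(b) Round $t$ is *faulty* for the target $L$ if $W_{e_t}\not\subseteq L$. A *report* on it is a pair $(t,x)$ with $x\in W_{e_t}-L$.

(c) A *$d$-teacher* reports each faulty round $t$ once, at the end of some round $s$ with $t\le s\le d(t)$. Several reports may arrive together.

(d) A *run* is an infinite interaction of the learner with a text and a $d$-teacher. In a run, $\mathrm{corr}(t)$ is the number of faulty rounds before round $t$.

The *prompt* case $d(t)=t$ is the basic model of [JK08]. Constants hidden in bounds on $\mathrm{corr}$ may depend on the run. We use a strong success criterion for upper bounds and a weak one for lower bounds.

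**Definition 4** (a) A learner is *$d$-universal* if, in every run on every r.e. language $L$, almost all conjectures generate either $L$ or $L$ together with one more element.

(b) A learner is *$d$-adequate* if, for every run on an infinite recursive language $L$, there is an $a\in N$ such that almost all conjectures generate $a$-variants of $L$.

A $d$-universal learner identifies all r.e. languages in the sense $\mathbf{NCBc}^1$ of [JK08]. Its conjecture is exactly right in all but $\mathrm{corr}(t)+O(1)$ of the first $t$ rounds.

All our learners come from strategies for the following game, in which no language appears.

**Definition 5** A *prober* is an algorithm which, in each round, either is idle or poses a $\Sigma_1$ statement, called a *probe*. A true probe of round $t$ is confirmed, with its round number, at the end of a round in $[t,d(t)]$ chosen by an adversary. False probes get no response. The prober *succeeds for $d$* if, against every adversary,

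(i) it is idle in rounds $0,\dots,d(0)$ and in infinitely many others, and

(ii) it prints the characteristic sequence of $K$.

Auxiliary computations of probers and learners are carried out one step per round, which keeps them total. The next proof uses the device of [JK08, Theorem 52], namely enumerating a known non-member when a $\Sigma_1$ event occurs.

**Proposition 6** *Suppose $d$ is bounded by a $K$-recursive function $d^+$. Suppose a prober succeeds for $d$ and always poses at most $f(t)$ true probes before round $t$. Then some $d$-universal learner has $\mathrm{corr}(t)\le f(t)+O(1)$ in every run.*

PROOF. The learner conjectures $N$ in rounds $0,\dots,d(0)$. If no report has arrived by then, the target is $N$, and the learner keeps this conjecture. Otherwise it knows some $x_0\notin L$.

From then on it simulates the prober and maintains a grammar for a set $H\subseteq L$, initially empty. In idle rounds it conjectures $H$, except as directed below. In a probing round it outputs a grammar that enumerates $H$, and also enumerates $x_0$ if the probe is true. Such a round is faulty exactly when the probe is true, so the reports supply valid confirmations. The learner thus gains access to $K$. In the background it executes the following stages, starting with stage 0.

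Stage $j$

1. Conjecture $j$ in the next idle round, say round $t$.
2. Compute $d^+(t)$ and wait until that round is over. If round $t$ has been reported, go to stage $j+1$.
3. Set $H=W_j$. Using $K$, test the numbers in the text, one after another, for membership in $W_j$. If a test fails, go to stage $j+1$.

End stage $j$

Step 3 is reached exactly when $W_j\subseteq L$, and it lasts forever exactly when $W_j=L$. So the learner ends in the stage of the least grammar for $L$. From some round on, it conjectures only $L$ and $L\cup\{x_0\}$. Step 1 contributes finitely many faulty rounds, and all other faulty rounds after round $d(0)$ are true probes. ∎

## 4 The Number of Corrections from a Prompt Teacher

False probes cost nothing. A single correction can therefore buy a whole application of $B$.

**Theorem 7** *For every recursive delay $d$, some $d$-universal learner has $\mathrm{corr}(t)\le\beta(t)+O(1)$ in every run.*

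PROOF. The prober enters phase $m$ knowing $b_m$. It idles for at least one round, and until round $\max(b_m,d(0))$ is over. It then poses the probes "$\mathrm{halt}(b_m)\ge i$" for $i=2^{b_m+1}-1,\dots,1,0$. After each probe it waits for the deadline, and it stops at the first confirmation. It now knows $\mathrm{halt}(b_m)$, and computes $b_{m+1}$.

By (B2) the prober can print $K$. Phase $m$ contains exactly one true probe, posed after round $b_m$. So at most $\beta(t)$ true probes precede round $t$, and Proposition 6 applies. ∎

For the lower bound we admit *probabilistic* learners. These have access to an infinite sequence of fair coin tosses, and are total for every such sequence. The *standard run* on $L$ uses the canonical text and a prompt teacher who gives first counterexamples. We first show that on recursive languages there is no rate between bounded and $\beta$.

**Proposition 8** *Let $\mathbf M$ be a probabilistic learner and let $L$ be recursive. With probability 1, the standard run on $L$ has finitely many faulty rounds or satisfies $\mathrm{corr}(t)\ge\beta(t)-O(1)$.*

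PROOF. For $F\subseteq\{0,\dots,z\}$, simulate $\mathbf M$ on the canonical text as follows. After each round in $F$, search for the first counterexample and report it. Make no other reports.

Let $E(z,F)$ be the event that this simulation reaches a faulty round $t>z$. Let $E_s(z,F)$ be the event that such a round $t\le s$ is discovered within $s$ steps of a fixed dovetailed search, which reads at most $s$ tosses. Since $L$ is recursive, these events have uniformly computable rational probabilities, and they increase to $E(z,F)$.

Let $i=\lceil4^z\Pr E(z,F)\rceil$. Given $z$, $F$ and $i$, we can search for an $s$ with $\Pr E_s(z,F)>(i-1)4^{-z}$. These data fit in a string of length $3z+2$. By (B1) there is a constant $c$ such that, for all $z$ and $F$,
$$\Pr\bigl(E(z,F)-E_{B(3z+c)}(z,F)\bigr)\le4^{-z}.$$
There are $2^{z+1}$ sets $F$ for each $z$. By the Borel–Cantelli lemma, almost surely only finitely many of these exceptional events occur.

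Fix such an outcome, and suppose that the faulty rounds form an infinite sequence $t_0<t_1<\cdots$. For $z=t_m$ and $F=\{t_0,\dots,t_m\}$, the simulation agrees with the standard run through the conjecture of round $t_{m+1}$. Hence $E(z,F)$ occurs, and the earliest round witnessing it is $t_{m+1}$. So $t_{m+1}\le B(3t_m+c)$ for almost all $m$, and Proposition 2 applies. ∎

It remains to force infinitely many corrections. This can be done against any learner whose conjectures on infinite targets are eventually infinite.

**Theorem 9** *For every probabilistic learner $\mathbf M$ and every $\varepsilon>0$, there is an infinite recursive language $L$ with the following property. With probability at least $1-\varepsilon$, the standard run on $L$ conjectures a finite set in infinitely many rounds or satisfies $\mathrm{corr}(t)\ge\beta(t)-O(1)$.*

PROOF. As in [JK08, Proposition 44], we imitate the teacher using an initial segment of the characteristic function. For a binary string $\sigma$ of length $n$, simulate $\mathbf M$ on the part of the canonical text that $\sigma$ describes. Promptly report a round $t<n$ exactly if $W_{e_t,n}$ contains an $x$ with $\sigma(x)=0$, using the first counterexample. Let $e(\sigma)$ be the resulting conjecture of round $n$.

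If the standard run on $L$ has finitely many faulty rounds, then every long enough prefix $\sigma$ of $\chi_L$ reveals all their first counterexamples. For such $\sigma$, the conjecture $e(\sigma)$ is the actual conjecture of round $|\sigma|$.

Let $p(\sigma)$ be the probability that $W_{e(\sigma)}$ has an element $\ge|\sigma|$. Put
$$f(\sigma)=\sup_{\tau\supseteq\sigma}p(\tau),\qquad q=\inf_\sigma f(\sigma).$$
Fix $\sigma_0$ with $f(\sigma_0)<q+\varepsilon/2$, and a rational $q'$ with $q-\varepsilon/2<q'<q$. Given $\sigma_i$, search for $\tau_i\supseteq\sigma_i$ and $s$ such that
$$\Pr\bigl(W_{e(\tau_i),s}\text{ has an element}\ge|\tau_i|\bigr)>q'.$$
The search succeeds because $f(\sigma_i)\ge q$. Put $\sigma_{i+1}=\tau_i0^s1$. The strings $\sigma_i$ define an infinite recursive language $L$.

Let $A_i$ be the event that $W_{e(\tau_i)}$ is an infinite subset of $L$. The block $0^s$ gives $\Pr A_i\le p(\tau_i)-q'<\varepsilon$. By Fatou's lemma, the probability that almost all $A_i$ occur is at most $\varepsilon$. But almost all $A_i$ do occur if the run has only finitely many faulty rounds and only finitely many rounds with a finite conjectured set. Proposition 8 completes the proof. ∎

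**Corollary 10** *The optimal number of corrections for learning all r.e. languages from a prompt teacher is $\beta(t)\pm O(1)$. This holds for $\mathbf{NCBc}^a$, that is, with $a$ errors allowed in almost all conjectures, for every $a\ge1$ and for $a=*$ (finitely many errors). It also holds for probabilistic learners that succeed with probability 1.*

## 5 Locking Schedules and Forecasts

A prober must know how long to wait before it can treat silence as an answer. One might hope that a cleverer learner could do without this knowledge, since it has to be right only in the limit. We show that it cannot. Fix a deterministic learner $\mathbf M$ and a delay $d$.

**Definition 11** A *schedule* of length $n$ is a sequence $\rho=(F_0,\dots,F_{n-1})$ of pairwise disjoint sets $F_s\subseteq\{0,\dots,s\}$. To *play* $\rho$ on $L$, give $\mathbf M$ the canonical text, and at the end of round $s$ report the rounds in $F_s$ with their first counterexamples.

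(a) $\rho$ is *sound* if all these counterexamples exist. The play then determines $e_0,\dots,e_n$, and $e_n$ is its *last conjecture*.

(b) $\rho$ is *legal* if it is sound and reports every faulty round $t$ with $d(t)<n$ by round $d(t)$.

(c) $\rho$ is *clear* if it is legal and reports every faulty round $t<n$.

Two facts will be used repeatedly.

**(S1)** A legal schedule has clear extensions of every greater length, obtained by reporting everything outstanding in each new round. A strictly increasing chain of legal schedules defines a run.

**(S2)** If $\rho$ is clear, every sound extension of length at most $d(|\rho|)$ is legal. Indeed, no round from $|\rho|$ on has a deadline before $d(|\rho|)$.

The *silent continuation* of a clear $\rho$ is the sequence of conjectures that $\mathbf M$ makes if no further reports arrive. For $|\rho|<u\le d(|\rho|)$, let $\rho\langle u\rangle$ be the extension of length $u$ that stays silent until round $u-1$, and then reports all faulty rounds in $[|\rho|,u)$. By (S2), $\rho\langle u\rangle$ is clear.

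The next theorem is an analogue, for the timing of reports, of the locking sequences of Blum and Blum [BB75]. Its diagonalization follows the pattern of [CS83] and [JK08, Theorem 45], but has to deal with all schedules at once.

**Theorem 12** *Suppose $d$ is $K$-recursive and $\mathbf M$ is $d$-adequate. Then there are an infinite recursive language $L$, a schedule $\rho^*$ legal for $L$, and a partial recursive function $\psi$ such that, for every clear proper extension $\rho$ of $\rho^*$, the value $\psi(\rho)$ is defined and*
$$\psi(\rho)>d(|\rho|).$$

PROOF. We build $L$ so that, from any legal schedule, we can effectively find a sound extension on which $\mathbf M$ makes many errors. The only thing that can protect $\mathbf M$ is that this extension misses a deadline. Its length will be the forecast.

Say that $m$ *covers* $\rho$ on a language $X$ if $\rho$ is sound for $X$, $m\ge|\rho|$, and $W_{e_t,m}\not\subseteq X$ for each reported round $t$. Whether $m$ covers $\rho$ can be decided from the part of $X$ below $m$. If it does, that part determines the whole play.

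Let $d_s$ be a recursive approximation converging pointwise to $d$. Let $\rho_0,\rho_1,\dots$ effectively list all schedules, each infinitely often. We construct prefixes $\sigma_i$ of $\chi_L$, with $\sigma_0$ empty. Let $L_i$ be the cofinite language with characteristic sequence $\sigma_i1^\infty$.

Stage $i$

1. If $|\sigma_i|$ does not cover $\rho_i$ on $L_i$, put $\sigma_{i+1}=\sigma_i1$ and end the stage. Otherwise dovetail the searches in steps 2 and 3, and act on the first to succeed.
2. Search for an extension $\rho'$ of $\rho_i$, an $m\ge|\sigma_i|$ covering $\rho'$ on $L_i$, and $i$ distinct numbers $\ge m$ generated by the last conjecture of $\rho'$. On success, let $\sigma_{i+1}$ be an extension of $\sigma_i$, longer than $m$ and ending in 1, whose new zeros are exactly at these $i$ numbers.
3. Search for $s\ge i$ and a round $t<|\rho_i|$ in the play of $\rho_i$ such that $W_{e_t,s}\not\subseteq L_i$, $d_s(t)<|\rho_i|$, and $t$ is not reported by round $d_s(t)$. On success, put $\sigma_{i+1}=\sigma_i1$.

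End stage $i$

Every stage ends. If $\rho_i$ passes step 1 but is not legal for $L_i$, then the search in step 3 has a solution. If it is legal, extend it to a run on $L_i$. By adequacy some later conjecture generates an infinite set, so the search in step 2 has a solution. Thus $L$ is infinite and recursive, and $L\subseteq L_i$ for all $i$.

Now let $\rho$ be legal for $L$, and take a large $i$ with $\rho_i=\rho$. Then $|\sigma_i|$ covers $\rho$, and $d_s(t)=d(t)$ for all $t<|\rho|$ and $s\ge i$. A solution in step 3 would contradict legality, because $L\subseteq L_i$. So step 2 succeeds. The languages $L$ and $L_i$ agree below the number $m$ found there. Hence $\rho'$ is sound for $L$, and its last conjecture has at least $i$ elements outside $L$.

Define $\psi(\rho)$ as follows. Search for an extension $\rho'$ of $\rho$ that is sound for $L$ and whose last conjecture has at least $|\rho|$ elements outside $L$. Output $|\rho'|$. We have shown that $\psi$ is defined on every legal schedule.

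Suppose no $\rho^*$ is as required. Then every legal schedule has a clear proper extension $\rho$ with $\psi(\rho)\le d(|\rho|)$. By (S2), the extension $\rho'$ found by $\psi$ is legal. Repeating this step yields a run on $L$ in which arbitrarily late conjectures have arbitrarily many errors. This contradicts adequacy. ∎

## 6 The Longest Tolerable Delay

A *budget* is an unbounded recursive function $h$ with $h(0)=0$ and $h(t+1)-h(t)\in\{0,1\}$. Put $\lambda(t)=\lfloor\log_2(h(t)+1)\rfloor$. The longest delay that a budget can pay for turns out to be its busy beaver value.

**Theorem 13** *There is a constant $c$ such that the following hold for every budget $h$ and every delay $d$.*

*(a) If $d(t)\le B(\lambda(t)-3)$ for almost all $t$, then some $d$-universal learner has $\mathrm{corr}(t)\le h(t)+O(1)$ in every run.*

*(b) If $d(t)\ge B(\lambda(t)+c)$ for almost all $t$, then every $d$-adequate learner has a run with $\mathrm{corr}(t)>2h(t)$ for infinitely many $t$.*

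PROOF. (a) Each value of $B$ will tell the prober how long to wait for the next one. Let $s_i$ be the round with $h(s_i)=i$ and $h(s_i+1)=i+1$. Fix a large $k_0$. For $k\ge k_0$ and $2^{k+1}\le i<2^{k+2}$, the prober poses in round $s_{2i}$ the *level $k$* probe
$$\mathrm{halt}(k)\ge i-2^{k+1}.$$
It is idle in all other rounds, so at most $h(t)$ probes precede round $t$.

A level $k$ round has $\lambda=k+2$, and its deadline is therefore at most $B(k-1)$. Suppose the prober knows $B(k-1)$. Once that round is over, all level $k$ probes have been posed, and all true ones have been confirmed. This gives $\mathrm{halt}(k)$ and hence $B(k)$. With the number $B(k_0-1)$ built in, the prober obtains all later values of $B$, and so can print $K$. Apply Proposition 6.

(b) The idea is to produce a clear schedule with a short description. Its forecast is then too small to exceed the deadline. To make $c$ independent of the learner, we store most of the description in the *length* of a string, as in [ML71].

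Fix an effective coding of schedules with $\mathrm{code}(\rho)>|\rho|$. For a budget $h$, let $n_k$ be the least $t$ with $h(t)=2^k-1$. Thus $\lambda(n_k)=k$ and $n_k\ge k$. Define a single partial recursive function $\theta$, which acts on a string $p$ of length $k+1$ as follows.

1. Write $k=\langle j,\mathrm{code}(\rho)\rangle$. Read $j$ as a tuple of programs for a learner, the characteristic function of a language, a function $\psi$, and a budget. Read $p$ as a number $m<2^{k+1}$.
2. Search for $m$ faulty rounds in $[|\rho|,n_k)$ in the silent continuation of $\rho$.
3. Extend $\rho$ to length $n_k$, reporting these rounds in the last round and nothing else. Output the value of $\psi$ on this schedule.

By (B1), fix $c$ such that $\theta(p)\le B(k+c)$ whenever $|p|=k+1$ and $\theta(p)$ is defined.

Now let $h$, $d$ and a $d$-adequate $\mathbf M$ be given. Shortening the delay only removes runs, so we may replace $d(t)$ by
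$$\min\bigl(d(t),\ \max(t,B(\lambda(t)+c))\bigr).$$
This delay still satisfies the hypothesis. It is a finite variant of a $K$-recursive function, and it eventually exceeds every recursive function. Take $L$, $\rho^*$ and $\psi$ from Theorem 12, and let $j$ code $\mathbf M$, $L$, $\psi$ and $h$.

Take any legal extension of $\rho^*$, and extend it to a clear schedule $\rho$ of large length $n$. Put $k=\langle j,\mathrm{code}(\rho)\rangle$. The schedules of length $n$ form an effectively given finite set, so $n_k$ is bounded by a recursive function of $n$. Hence $n<n_k\le d(n)$ if $n$ is large, and $\rho\langle n_k\rangle$ is clear.

Let $m$ be the number of its faulty rounds in $[n,n_k)$. If $m<2^{k+1}$, write $m$ as a string $p$ of length $k+1$. Then
$$\psi(\rho\langle n_k\rangle)=\theta(p)\le B(k+c)\le d(n_k),$$
contrary to Theorem 12. Therefore $m\ge2^{k+1}>2h(n_k)$. Repeating the argument from $\rho\langle n_k\rangle$ gives the required run. ∎

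Since $\mathrm{corr}(t)\le t$ always holds, the budget $h(t)=t$ locates the point at which universal learning becomes impossible.

**Corollary 14** *There is a constant $c$ with the following properties. If $d(t)\le B(\lfloor\log_2t\rfloor-c)$ for almost all $t$, then all r.e. languages can be learned from $d$-teachers with one error. If $d(t)\ge B(\lfloor\log_2t\rfloor+c)$ for almost all $t$, then not even the recursive languages can be learned from $d$-teachers with any fixed number of errors.*

## 7 Intermediate Delays

For recursive delays the rate is $\beta$, while Theorem 13 concerns delays that force a recursive rate. To describe delays in between, we measure the progress that the approximation to $\Omega$ makes during one wait.

**Definition 15** A delay $d$ has *ratio* $R$ if $\gamma(t)/\gamma(d(t))\to R$.

By the theorem of Barmpalias and Lewis-Pye, the ratio depends on neither $\Omega$ nor its approximation, and recursive delays have ratio 1. By (1), for each real $R>1$ the delay
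$$d_R(t)=\max\{u:\gamma(u)\ge\gamma(t)/R\}$$
has ratio $R$. For a delay of ratio $R>1$, each *waiting period* from $t$ to $d(t)$ increases $\ell$ by $\ln R+o(1)$.

For $\nu>0$ put $G(\nu)=(1+\nu)^{1+\nu}/\nu^\nu$. This function increases continuously from 1 to infinity. The usual entropy estimates give
$$\binom{q+\lfloor\nu q\rfloor}{q}\le G(\nu)^q,\qquad \lim_{q\to\infty}\binom{q+\lfloor\nu q\rfloor}{q}^{1/q}=G(\nu). \tag{2}$$
Let $\mu$ be the inverse function of $G$, and put $\kappa(R)=\mu(R)/\ln R$.

The upper bound uses a batched form of the folklore egg-dropping search.

**Proposition 16** *An unknown integer $z$ with $0\le z<\binom{q+r}{r}$ can be found by $q$ successive batches of questions "$z\ge i$?", with at most $r$ questions in each batch and at most $r$ positive answers in total.*

PROOF. For $q=0$ there is only one candidate. For $q>0$, split the range into consecutive intervals of sizes $\binom{q-1+r-j}{r-j}$, for $j=0,\dots,r$. These sizes sum to $\binom{q+r}{r}$. Ask about the left endpoints of intervals $1,\dots,r$. If $j$ answers are positive, then $z$ lies in interval $j$, and we continue with the parameters $q-1$ and $r-j$. ∎

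**Theorem 17** *Suppose $d$ has ratio $R\in(1,\infty)$ and $\kappa'>\kappa(R)$. Then some $d$-universal learner has $\mathrm{corr}(t)\le\kappa'\ell(t)+O(1)$ in every run.*

PROOF. The prober keeps an estimate of $\Omega$ that is accurate enough to serve as a clock. It improves this estimate faster than the waiting uses up its accuracy.

By (2), choose positive integers $q$ and $r$ with $r/q\le\kappa'\ln R$ and $A=\binom{q+r}{r}>R^q$. Choose positive rationals $S$ and $\eta$ with $S^q\le A$ and $(1-\eta)S>R$. By (1), for all large $t$,
$$\gamma(t-1)<(1-\eta)S\,\gamma(d(t+r)). \tag{3}$$

The prober works in blocks $n=n_0,n_0+1,\dots$, where $n_0$ is large. Each group of $q$ consecutive blocks forms a phase. Block $n$ begins with an idle round $t_n$ satisfying
$$\gamma(t_n)\le S^{-n},\qquad\gamma(t_n-1)>(1-\eta)S^{-n}. \tag{4}$$
At the start of a phase with first block $n$, the prober knows rationals $a<\Omega<b$ with $b-a\le\eta S^{-(n+q)}$. The first such interval is built in. So is $t_{n_0}$, the least $t$ with $\gamma(t)\le S^{-n_0}$.

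During the phase, the prober divides $(a,b)$ into $A$ equal parts and locates $\Omega$ by Proposition 16. Each question has the form "$\Omega>x$" with $x$ rational, and so is a $\Sigma_1$ statement. Block $i$ poses one batch, in rounds $t_i+1,\dots,t_i+r$. The next block begins at
$$t_{i+1}=\min\{t: b-\Omega_t\le S^{-(i+1)}\}.$$
Since $0<b-\Omega\le\eta S^{-(i+1)}$, condition (4) holds for $i+1$. By (3) and (4),
$$\gamma(d(t_i+r))>S^{-(i+1)}\ge\gamma(t_{i+1}).$$
So all deadlines of the batch pass before round $t_{i+1}$, and the prober knows the correct answers. At the end of the phase its interval has shrunk by the factor $A\ge S^q$, as the next phase requires.

The prober thus computes $\Omega$, and can print $K$. A block $n$ begun before round $t$ has $n\le\ell(t)/\ln R$, and each phase has at most $r$ true probes. So at most $\kappa'\ell(t)+O(1)$ true probes precede round $t$. Finally, $d$ is eventually bounded by the $K$-recursive function $d_S$. Apply Proposition 6. ∎

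For the converse, we show that a learner with too few corrections would contradict the randomness of $\Omega$. The difficulty is that the teacher's timing may itself reveal information about $\Omega$. We avoid this by letting the teacher wait only as long as the learner's own forecasts show to be safe.

**Theorem 18** *Suppose $d$ has ratio $R\in(1,\infty)$ and $\kappa'<\kappa(R-1+1/R)$. Then every $d$-adequate learner has a run, on a recursive language, with $\mathrm{corr}(t)\ge\kappa'\ell(t)-O(1)$.*

PROOF. By continuity, choose positive rationals $Q$, $S$ and $\nu$ with
$$1<Q<R,\qquad G(\nu)<S<Q-1+1/Q,\qquad \nu/\ln S\ge\kappa'.$$
For large $t$ we have $d_Q(t)\le d(t)$. Replacing $d$ by $\min(d,d_Q)$, we may assume that $d(t)=d_Q(t)$ for almost all $t$. Then $d$ is $K$-recursive. Take $L$, $\rho^*$ and $\psi$ from Theorem 12.

For $v\ge t$, define the recursive function
$$D(t,v)=\max\{u\ge t:\ \Omega_u-\Omega_t\le(1-1/Q)(\Omega_v-\Omega_t)\}.$$
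Replacing $\Omega_v$ by $\Omega$ in this formula gives $d_Q(t)$. Hence $D(t,v)\le d_Q(t)$, with equality for large $v$ because $\Omega$ is irrational. Consider the following partial recursive procedure, in which $t=|\rho|$.

$\mathrm{Next}(\rho,m)$

1. Search for $v\ge t$ with $D(t,v)>t$, together with a set $F$ of $m$ faulty rounds in $[t,D(t,v))$ in the silent continuation of $\rho$. Put $u=D(t,v)$.
2. Let $\rho'$ extend $\rho$ to length $u$, reporting $F$ in the last round and nothing else. Compute $u'=D(t,\psi(\rho'))$.
3. If $u'>u$, put $u=u'$ and return to step 2. Otherwise output $\rho'$.

End Next

Suppose $\rho$ is a sufficiently long clear extension of $\rho^*$, and $m$ is the true number of faulty rounds in $[t,d(t))$ in its silent continuation. By (1), $d(t)>t$. So step 1 succeeds, and $F$ consists of all these faulty rounds. Throughout the loop we have $t<u\le d(t)$ and $\rho'=\rho\langle u\rangle$. The procedure therefore halts with a clear schedule, which has exactly $m$ new faulty rounds.

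Let $u$ be the final value, and put $w=\psi(\rho\langle u\rangle)$. Since $w>d(u)$, we have $\gamma(w)<\gamma(u)/Q$. Since $D(t,w)\le u$,
$$\gamma(t)-\gamma(u+1)>(1-1/Q)\bigl(\gamma(t)-\gamma(w)\bigr)>(1-1/Q)\bigl(\gamma(t)-\gamma(u)/Q\bigr).$$
Rearranging and using (1), we get
$$\gamma(t)>Q\gamma(u+1)-(1-1/Q)\gamma(u)\ge S\gamma(u),$$
provided $t$ is large. Also $\gamma(t)\le Q\gamma(u)$, because $u\le d(t)$.

Fix a sufficiently long clear extension $\rho_0$ of $\rho^*$. Put $\rho_{n+1}=\mathrm{Next}(\rho_n,m_n)$, where $m_n$ is the true count as above. This defines a run. With $t_n=|\rho_n|$, we have
$$S\le\gamma(t_n)/\gamma(t_{n+1})\le Q,\qquad \mathrm{corr}(t_n)\ge m_0+\dots+m_{n-1}. \tag{5}$$

We now enumerate a list of intervals. For each $k\ge1$, consider every sequence of at most $k$ natural numbers with sum at most $\nu k$. Iterate Next from $\rho_0$ along this sequence. If the computation halts with a schedule of length $t$, enumerate $(\Omega_t,\Omega_t+S^{-k})$. By (2), the total length is at most $\sum_k(k+1)(G(\nu)/S)^k$, which is finite. So $\Omega$ lies in only finitely many members of the list.

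Let $n(k)$ be the least $n$ with $\gamma(t_n)<S^{-k}$. By (5), $n(k)\le k$. If $m_0+\dots+m_{n(k)-1}\le\nu k$, then one of the intervals enumerated for $k$ contains $\Omega$. Hence $\mathrm{corr}(t_{n(k)})>\nu k$ for almost all $k$.

For large $k$, minimality of $n(k)$ and (5) give $\gamma(t_{n(k)})\ge S^{-k}/Q$. Given a large $t$, put $k=\lfloor(\ell(t)-\ln Q)/\ln S\rfloor$. Then $\gamma(t)\le S^{-k}/Q$, so $t\ge t_{n(k)}$. Consequently $\mathrm{corr}(t)>\nu k\ge\kappa'\ell(t)-O(1)$. ∎

**Corollary 19** *For a delay of ratio $R\in(1,\infty)$, the optimal number of corrections is $\Theta(\ell(t))$. The infimum of the achievable long-run numbers of corrections per waiting period lies between $\kappa(R-1+1/R)\ln R$ and $\mu(R)$. As $R\to\infty$, both bounds are $R/\mathrm e+O(1)$, and their difference tends to $1/\mathrm e$.*

PROOF. Multiply the constants of Theorems 17 and 18 by $\ln R$. From $G(\nu)=\mathrm e(\nu+\tfrac12)+o(1)$ we get $\mu(R)=R/\mathrm e-\tfrac12+o(1)$. Also $\ln R/\ln(R-1+1/R)=1+O(1/(R\ln R))$, so the lower bound is $(R-1)/\mathrm e-\tfrac12+o(1)$. ∎

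For example, a delay of ratio 4 costs between 0.85 and 1 corrections per waiting period. Two questions remain.

Open Question: Does Theorem 18 hold for every $\kappa'<\kappa(R)$?

Open Question: Which delays are tolerable if a report does not name the round it refers to?

## 8 Conclusions

With a prompt teacher, every r.e. language can be learned at a cost of $\beta(t)+O(1)$ wrong conjectures in $t$ rounds, and this is optimal up to the additive constant. A late teacher can be compensated for by making more mistakes. A delay of ratio $R>1$ raises the cost to the order of $\ln(1/(\Omega-\Omega_t))$, and a recursive budget $h$ pays for delays up to $B(\log_2h(t)\pm O(1))$. Beyond $B(\log_2t+O(1))$ no budget suffices.

Both lower bounds for late teachers come from Theorem 12. A learner that converges syntactically can afford to wait indefinitely for a counterexample [JK08]. A universal learner with boundedly many errors has to extract from its corrections a bound on the next deadline.
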